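\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\walk}{\mathsf{walk}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\bits}{\mathsf{bits}}

\begin{document}

\begin{center}
\textbf{\Large Maintaining Optimal $\mathbf{L_\infty}$ Step Approximations of Changing Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
Data structures are given that maintain data under updates and report the exact error of an optimal $L_\infty$ $b$-step approximation, for any $b$ named in the query.
Values and weights are integers of size at most $U \geq n$.
Times are expected and amortized, and $\Ot$ omits factors polylogarithmic in $U$.
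For the unweighted 1-dimensional $k$-center problem on at most $n$ points, insertions, deletions and queries take $\Ot(\sqrt n)$ time.
The same bound holds for arbitrary weighted data on $1 \ldots n$ if the time at which an entry will be deleted is announced when it is inserted.
If deletions are unannounced, and an update may also add a constant to an interval of values, the time is $\Ot(n^{2/3})$.
All three exponents are optimal unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search.

\medskip
\noindent
\textbf{Keywords}: step function approximation; dynamic histogram; dynamic $k$-center; feasibility test; conditional lower bound

\section{Introduction}

A step function that serves as a histogram or a segmentation often summarizes data that keep changing.
This paper asks how much work it takes to keep such a summary optimal.

Write \inter{i}{j} for the integers $i \ldots j$.
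\textit{Weighted data on} \inter{1}{n} is an array in which each index $i$ is either empty or holds an \textit{entry} $(y_i,w_i)$.
Here $0 \leq y_i < U$ and $1 \leq w_i \leq U$ are integers, and $U \geq n$.
A \textit{$b$-step function} is constant on each of at most $b$ intervals that partition \inter{1}{n}.
The error of such a function $f$ is the maximum of $w_i|f_i-y_i|$ over the entries, and a \textit{query} names $b$ and asks for the least error of a $b$-step function.
For sorted values and unit weights this is the optimal radius in the \textit{1-dimensional $k$-center problem}, with $k=b$.

An \textit{update} inserts an entry, deletes one, or performs a \textit{shift}, which adds the same integer to all values in an interval of indices, keeping them in range.
Deletions are \textit{announced} if each entry arrives with the number of the update that will delete it, or with notice that none will.
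This covers insertion-only sequences, sliding windows, and all sequences known in advance.
We use a word RAM, and $\Ot$ hides factors polynomial in $\log U$.

For fixed, presorted data the problem takes linear time if the weights are equal~\cite{FV11} and $O(n \log n)$ time in general~\cite{ChenWang,FV13}.
Stout~\cite{Stout} improved the latter to $O(n + \log n \cdot b(1+\log n/b))$ by using feasibility tests, which decide whether a given error can be attained, to discard irrelevant information early.
His tests, like those in~\cite{GuhaShim}, find the steps one at a time, and the exact range queries in~\cite{Abrahamsen} also take at least $b$ time.
For large $b$ such methods gain nothing over starting afresh after each update.

If the error is fixed then the fewest centers can be maintained by dynamic interval scheduling, in polylogarithmic time for equal weights~\cite{Gavruskin} and $\Ot(n^{1/3})$ time for arbitrary ones~\cite{GP}.
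However, the optimal error moves as the data change, so we need all errors at once.
For fixed unweighted data, testing $n$ errors in about $n^{3/2}$ time is programming contest folklore~\cite{Codeforces}.
Work on dynamic $k$-center in general metrics, such as~\cite{Bateni}, gives approximations.
We know of no published exact dynamic method that is sublinear for all $b$.
We give such methods for three kinds of updates, and a matching conditional lower bound for each.

\section{Maintaining $L_\infty$ $b$-Step Approximations} \label{sec:upper}

All of the data structures have the same outline:
\begin{enumerate}
\item Divide the data into blocks of at most $r$ entries, storing enough that a feasibility test for any error can cross a block in $\Ot(1)$ time, however many steps the block contains.
\item Answer a query by binary search on the error, in $\Ot(n/r)$ time.
\end{enumerate}
A block has about $r^2$ critical errors, and rebuilding it after each update leads to the exponent $2/3$.
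To reach $1/2$ an update must take only $\Ot(r)$ time, although it may change the results of far more than $r$ tests.
For weighted data this is done with an identity that turns a maximum over recent entries into an average, which separates into a sum for each end of an interval.
For the $k$-center problem it is done by covering the affected tests with few rectangles.

\begin{theorem} \label{thm:upper}
There are randomized data structures that always answer exactly, take $\Ot(n^{3/2})$ expected time to initialize, and have the following expected amortized time per update and per query.
\begin{enumerate}
\item[(a)] $\Ot(\sqrt n)$ for weighted data on \inter{1}{n}, with insertions and announced deletions.
\item[(b)] $\Ot(n^{2/3})$ for weighted data on \inter{1}{n}, with arbitrary insertions, deletions and shifts.
\item[(c)] $\Ot(\sqrt n)$ for the unweighted $b$-center problem on at most $n$ integers in $[0,U)$, with arbitrary insertions and deletions.
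\end{enumerate}
Optimal steps or centers can be listed in $\Ot(b)$ additional time.
In (a) and (b) a query may be restricted to any interval of indices.
\end{theorem}

The answers do not depend on the random choices, so we may regard the sequence of operations as fixed.
We take $n$, $U$ and $r$ to be powers of 2, with $r \geq 2$.
A \textit{binary interval} is one obtained from the whole range by repeated halving.
Sections~\ref{sec:conflicts}--\ref{sec:build} prove (a) and (b), where the blocks are the binary intervals of length $r$.
Section~\ref{sec:line} proves (c).

\subsection{Conflicts and Feasibility Tests} \label{sec:conflicts}

Fix an error $\epsilon$.
Entry $i$ admits the step values in $[y_i-\epsilon/w_i,\; y_i+\epsilon/w_i]$.
Entries $a<c$ form a \textit{conflict} if their ranges are disjoint, i.e., if $w_aw_c|y_a-y_c|/(w_a+w_c) > \epsilon$.
An interval can be a single step iff it contains no conflict.
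Hence the optimal error is a fraction less than $U^2$ with denominator at most $2U$.
Distinct such fractions differ by at least $1/(4U^2)$, so we only consider $\epsilon \in [0,U^2]$ that are multiples of $1/(8U^2)$.
The least feasible one is found with $O(\log U)$ tests, and continued fractions recover the exact optimum from it in $\Ot(1)$ time.

For a block we use the standard interval tree of envelopes~\cite{GuhaShim,Stout}.
Each binary interval stores $\max (y_i-\epsilon/w_i)$ and $\min (y_i+\epsilon/w_i)$ as piecewise linear functions of $\epsilon$.
The tree is built in $\Ot(r)$ time.
For any subinterval of the block and any $\epsilon$, it gives the range of values admitted by all of the entries in $\Ot(1)$ time.

The \textit{greedy starts} from $i$ are $p_0=i<p_1<\cdots$, where $p_t$ is the least index such that \inter{p_{t-1}}{p_t} contains a conflict.
Let $C(i,j)$ be the number of $t \geq 1$ with $p_t \leq j$.
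A \textit{chain} is a sequence of conflicts with $a_1<c_1 \leq a_2<c_2 \leq \cdots$.
Choosing a conflict in each \inter{p_{t-1}}{p_t} gives a chain of length $C(i,j)$ in \inter{i}{j}.
The greedy starts divide \inter{i}{j} into $C(i,j)+1$ feasible steps, while in any feasible division the conflicts of a chain span distinct step boundaries.
Thus $C(i,j)+1$ is the fewest steps for \inter{i}{j}, and $C(i,j)$ is the length of its longest chain.

Let $i \leq q \leq j$.
Chains in \inter{i}{q} and \inter{q}{j} can be concatenated, and at most one conflict of a chain has $a<q<c$.
Therefore
\begin{equation} \label{eq:split}
C(i,j)-1 \;\leq\; C(i,q)+C(q,j) \;\leq\; C(i,j),
\end{equation}
with equality on the right if $q$ belongs to a conflict of some longest chain in \inter{i}{j}.

To \textit{cross} an interval \inter{i}{j} within a block is to determine $C(i,j)$ and the last greedy start from $i$ that is $\leq j$.
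If crossing takes $\Ot(1)$ time then a feasibility test takes $\Ot(n/r)$ time, as follows.
From the current start, cross to the end of its block, and find the range of values admitted by the unfinished step.
Intersect this range with those of the following blocks until it would become empty.
A binary search in that block finds the next start, and the process repeats.
The test can begin and end at any indices.
Finding every start by such a search lists the steps in $\Ot(b+n/r)$ time.

\subsection{Replacing a Maximum by an Average} \label{sec:average}

Suppose the entries are partitioned into \textit{levels} $Q_0, Q_1, \ldots, Q_{\lg n}$.
Lower levels will be the ones that change more often.
Let $S_h = Q_h \cup Q_{h+1} \cup \cdots$, and let $C^h$ denote $C$ when only the entries of $S_h$ are present.
We claim that for all $g$ and $i \leq j$,
\begin{equation} \label{eq:average}
C^g(i,j) \;=\; \max_{h \geq g} \left\lceil \frac{\sum_q C^h(i,q) \;+\; \sum_q C^h(q,j)}{|Q_h \cap \inter{i}{j}|} \right\rceil .
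\end{equation}
The sums are over $q \in Q_h \cap \inter{i}{j}$, levels with no such $q$ are omitted, and an empty maximum is 0.

By~(\ref{eq:split}), term $h$ is at most $C^h(i,j) \leq C^g(i,j)$, which settles the case $C^g(i,j)=0$.
Otherwise take a longest chain of $S_g$ in \inter{i}{j}, and let $h$ be the lowest level containing one of its entries.
The chain lies in $S_h$, so $C^h(i,j)=C^g(i,j)$.
By~(\ref{eq:split}), each $C^h(i,q)+C^h(q,j)$ is at least $C^h(i,j)-1$, and one of them equals $C^h(i,j)$.
Their average therefore rounds up to $C^h(i,j)$, proving~(\ref{eq:average}).

Splitting a path at its most recent vertex is familiar from dynamic shortest paths~\cite{Thorup}, where the possible splitting vertices have to be tried.
Here they do not, since~(\ref{eq:average}) needs only two sums per level.
Moreover, term $h$ is unaffected by changes to lower levels.

Storing the sums for all $\epsilon$ is too expensive, so each index $i$ will have a \textit{capacity} $\sigma(i)$.
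For each $q \in Q_h$ in the block of $i$, and each $t \in \inter{1}{\sigma(i)}$, record the \textit{threshold} $\theta$, the least $\epsilon$ for which $C^h$ of the interval between $i$ and $q$ is less than $t$.
For each $h$ and $i$ the multiset of points $(q,\theta)$ is kept in a two-dimensional range counting structure, with $\Ot(1)$ time per insertion and count.
Counting the points with $q \in \inter{i}{j}$ and $\theta>\epsilon$ gives $\sum_q \min\{C^h(i,q),\sigma(i)\}$, and the structure for $j$ similarly gives the other sum.

Evaluate~(\ref{eq:average}) with these truncated sums, and let $\sigma = \min\{\sigma(i),\sigma(j)\}$.
If $C^g(i,j) \leq \sigma$ then nothing was truncated.
If $C^g(i,j)>\sigma$ then, at the level $h$ used in the proof, every $C^h(i,q)+C^h(q,j)$ is at least $\sigma$.
This remains true after truncation, so the result is at least $\sigma$.
Thus, for $i \leq j$ in one block, a \textit{lookup} determines
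\[
\min\{C^g(i,j),\, \sigma(i),\, \sigma(j)\}
\]
in $\Ot(1)$ time.

\subsection{Crossing a Block} \label{sec:cross}

Capacities must be small on average, yet every long sequence of greedy starts must include one of large capacity that is easy to find.
We use random sampling, as in~\cite{UY}, but sample intervals rather than indices.

Independently give each binary interval $I$ of length between 2 and $r$ a \textit{rank} in \inter{0}{\lg r}, where the rank is at least $e$ with probability $2^{-e}$.
Let $\rho(i)$ be the largest rank of such an interval containing $i$, and set
\[
A = \lceil 20 \ln n \rceil, \qquad \sigma(i) = 4A \cdot 2^{\rho(i)} .
\]
An index lies in $\lg r$ ranked intervals, so the expected value of $\sigma(i)$ is $O(\log^3 n)$.

An \textit{$e$-conflict} is a conflict lying within a binary interval of rank at least $e$.
For a fixed set of entries in a block, the following holds with probability at least $1-n^{-15}$, simultaneously for all $\epsilon$, all $e \geq 0$ and all \inter{i}{j} in the block:
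\begin{equation} \label{eq:hit}
\text{if \inter{i}{j} contains no $e$-conflict then } C(i,j) < A \cdot 2^e .
\end{equation}
This is trivial for $e > \lg r$.
Otherwise fix $\epsilon$, $e$ and $i$, and consider the first $A \cdot 2^e$ conflicts of the greedy chain from $i$, if the block has that many.
Each spans the boundary between the halves of the smallest binary interval containing it, so these smallest intervals are distinct.
The probability that none of them has rank at least $e$ is $(1-2^{-e})^{A 2^e} \leq n^{-20}$.
As $\epsilon$ varies there are at most $r^2$ different sets of conflicts, and a union bound gives~(\ref{eq:hit}).

For each $e$, the maximal binary intervals of rank at least $e$ are disjoint.
For each of them find the least $\epsilon$ at which it has no conflict, and store these values in a range maximum tree.
All of this takes $\Ot(r)$ time for a block.
We can then decide in $\Ot(1)$ time whether \inter{i}{j} contains an $e$-conflict, using the range maximum for the maximal intervals inside \inter{i}{j} and the envelopes for the at most two others that meet it.
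By binary search we can find an $e$-conflict in \inter{i}{j} that ends first, or one that begins last.

Suppose $p$ is a greedy start and $(a,c)$ is an $e$-conflict with $a \geq p$.
Some greedy start lies in \inter{a+1}{c}, and $\rho \geq e$ throughout this interval.
Provided that
\begin{equation} \label{eq:jump}
C(p,c) < 4A \cdot 2^{\min\{e,\rho(p)\}},
\end{equation}
lookups give $C(p,x)$ for every $x \in \inter{a+1}{c}$.
A binary search finds the least such $x$ with $C(p,x)=C(p,c)$, which is the last greedy start $\leq c$.
To \textit{jump} to $(a,c)$ is to add $C(p,c)$ to the count and replace $p$ by $x$.
Afterwards $p>a$ and $\rho(p) \geq e$.

To cross \inter{i}{j}, set $p=i$ and go through two phases.
\begin{description}
\item[Ascent.] For $e=1,2,\ldots$, jump to an $e$-conflict in \inter{p}{j} that ends first.
Stop at the first $e=e^*$ for which there is none.
\item[Descent.] For $e=e^*-1,\ldots,0$, jump to an $e$-conflict in \inter{p}{j} that begins last, if there is one.
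\end{description}
Assume~(\ref{eq:hit}).
Before jump $e$ of the ascent, $\rho(p) \geq e-1$ and \inter{p}{c-1} has no $e$-conflict.
Hence $C(p,c) \leq A \cdot 2^e$, and~(\ref{eq:jump}) holds.
Before stage $e$ of the descent, $\rho(p) \geq e$ and \inter{p}{j} has no $(e+1)$-conflict.
Hence $C(p,c) < A \cdot 2^{e+1}$, and again~(\ref{eq:jump}) holds.
After this stage \inter{p}{j} has no $e$-conflict.
Every conflict in a block is a 0-conflict, so at the end $p$ is the last greedy start.
Since $e^* \leq \lg r+1$, the time is $\Ot(1)$.

A violation of~(\ref{eq:jump}) is detected by the lookup of $C(p,c)$.
In that case we scan \inter{i}{j} in $O(r)$ time instead.
Thus the result is always correct, and the scans are so unlikely that they do not affect the expected times below.

\subsection{Constructing and Updating the Levels} \label{sec:build}

Suppose the levels above $h$ have been built.
A block with no entry of $Q_h$ needs nothing new, because its parts of $S_h$ and $S_{h+1}$ are the same.
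In every other block, first build the envelopes and range maximum trees for $S_h$.
Then compute and insert the thresholds in increasing order of $|i-q|$, each by binary search on $\epsilon$.

To evaluate $C^h(x,x')$ during such a search, where $x<x'$, cross \inter{x}{x'-1} and use the envelopes to decide whether $x'$ is the next start.
The crossing uses only higher levels and level $h$ thresholds for shorter intervals, all of which are available.
So a threshold takes $\Ot(1)$ time.
The expected number of thresholds for each $q$ is $\Ot(r)$, and hence level $h$ is built in $\Ot(r|Q_h|)$ expected time.

For (a), let $r=\Theta(\sqrt n)$ and schedule the levels in the manner of Dobkin and Suri~\cite{DobkinSuri}.
Time $t$ is the moment after update $t$.
Let $J_h$ be the interval of $2^h$ consecutive times that starts at a multiple of $2^h$ and contains the current time.
Let $S_h$ consist of the entries present throughout $J_h$, which are known because deletions are announced.
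Set $Q_h = S_h \setminus S_{h+1}$ for $h<\lg n$, and $Q_{\lg n}=S_{\lg n}$.
Then $S_0$ is the current data.
Also $|Q_h| \leq 2^{h+1}$, since below the top level each entry of $Q_h$ is inserted or deleted during $J_{h+1}$.

The sets $S_h$ and $Q_h$ change only at times divisible by $2^h$.
At time $t$, take the entries of the levels $h$ for which $2^h$ divides $t$, apply the update, redistribute them, and rebuild these levels from highest to lowest.
Level $h$ costs $\Ot(r2^h)$ once per $2^h$ updates, so the amortized update time is $\Ot(r)$.
Queries take $\Ot(n/r)$ time, which proves (a).

For (b), let $r=\Theta(n^{1/3})$ and put all entries in one level.
Each block has an offset that is added to its values, and to the ranges returned by its envelopes.
Shifting an entire block changes none of the conflicts within it.
An update therefore changes at most $n/r$ offsets and rebuilds at most two blocks, in $\Ot(n/r+r^2)$ expected time.
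This proves (b).

\subsection{Unannounced Deletions for the $k$-Center Problem} \label{sec:line}

Let $S$ be a set of integers and $d \geq 1$ an integer.
The \textit{walk} from position $x$ visits the least $p \in S$ with $p \geq x$, moves to position $p+d$, and repeats.
It is the greedy cover of the points $\geq x$ by half-open intervals of length $d$, and uses the fewest possible.
Let $N(d)$ be the number of points visited when the walk starts at or before $\min S$.
The optimal radius for $b$ centers is $(d-1)/2$, where $d$ is least with $N(d) \leq b$.
Given $d$, the centers can be listed using a search tree on $S$.
So it suffices to evaluate $N(d)$ for $d \in \inter{1}{U}$.

As in~\cite{Arora}, translate all points by one random integer, uniform in $[0,U)$.
We use the binary intervals of $[0,2U)$ of length at most $U$.
After every $n$ updates, restart the structure by inserting the current points into an empty one.
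Call an integer \textit{used} if it has been in $S$ since the last restart, so that at most $2n$ are used.
A binary interval is \textit{light} if it contains at most $r=\Theta(\sqrt n)$ used integers.
Between restarts an interval can cease to be light but cannot become light.
There are $O(n/r)$ other intervals of each length, so the maximal light intervals divide $[0,2U)$ into $\Ot(n/r)$ pieces.
These are the blocks.

Let $\walk(x,x',d)=(t,p)$ describe the walk from $x$ through $S \cap [x,x')$.
Here $t$ is the number of points visited, and $p$ is the last of them if $p+d>x'$, with $p=\bot$ otherwise.
The \textit{exit position} is $p+d$, or $x'$ if $p=\bot$.
Each light interval $I=[a,a')$ has a table
\[
T_I(x,d) = \walk(x,a',d), \qquad a \leq x < \min\{a+d,\,a'\}.
\]
A walk through consecutive light intervals reaches $[a,a')$ with a position in $[a,a+d)$.
It skips the interval if the position is $\geq a'$, and otherwise consults the table.
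Hence $N(d)$ needs $\Ot(n/r)$ table entries, and any $\walk(x,x',d)$ inside a light interval needs $O(\log U)$ entries from tables of its proper subintervals.
Intervals of length 1 are handled directly.

A table is stored as a collection of labeled rectangles in the $x$-$d$ plane.
An entry is the label of the most recent rectangle containing it, or $(0,\bot)$ if there is none.
Split each rectangle into $O(\log^2 U)$ products of binary intervals and keep these, with time stamps, in a dictionary.
Then adding a rectangle or reading an entry takes $\Ot(1)$ time, and a query takes $\Ot(\sqrt n)$.

When $z$ is inserted or deleted we repair the light intervals $I=[a,a')$ containing $z$, shortest first.
Let $Y = S \cap [a,z)$ and $Y^+ = Y \cup \{z\}$.
Let $c_Y(x,d)$ be the fewest intervals of length $d$ covering the points of $Y$ that are $\geq x$, and define $c_{Y^+}$ likewise.
The update can affect the walk from $x$ only if $x \leq z$ and the walk exits $[x,z)$ at position exactly $z$.
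This occurs iff $c_{Y^+}(x,d)=c_Y(x,d)+1$, and then the new entry is
\begin{equation} \label{eq:repair}
T_I(x,d) = (c_Y(x,d)+t,\; p), \quad \text{where } (t,p)=\walk(z,a',d) \text{ in the new set.}
\end{equation}

On $a \leq x<a+d$ the function $c_Y(x,d)$ is nonincreasing and drops by at most 1, because one interval covers $[a,x)$.
It is therefore determined by the pair $(c_Y(a,d),q)$, where $q$ is the largest $x$ with $c_Y(x,d)=c_Y(a,d)$.
This $q$ is a point of $Y$, and we replace it by $\bot$ if $q \geq a+d$ or $Y$ is empty.
Call this pair, the corresponding pair for $Y^+$, and the pair $(t,p)$ in~(\ref{eq:repair}), the three \textit{signatures} of $d$.

As $d$ increases, the first component of a signature does not increase.
While it is constant, the second is $\bot$ for an initial range of $d$, possibly empty, and then moves monotonically: $q$ to the left, $p$ to the right.
So each value of a signature is taken on an interval of $d$.
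A signature can be evaluated in $\Ot(1)$ time from the tables already repaired, with a binary search for $q$.
Binary searches on $d$ then divide \inter{1}{U} into maximal \textit{pieces} on which all three signatures are constant, in $\Ot(1)$ time per piece.
On a piece, the entries given by~(\ref{eq:repair}) form at most three rectangles with constant labels, which we add.
They may extend to $x \geq a+d$, but such entries are never read.

It remains to count the pieces.
For $g$ a power of 2, consider $g/2<d \leq g$.
The first component of a signature is at most $\min\{r,\,2|I|/g+1\}$.
The second is $\bot$ or one of the $m_g$ used integers among the first $g$ and last $g$ integers of $I$.
The number of pieces in this range of $d$ is thus
\[
O\bigl(r+(|I|/g+1)\,m_g\bigr).
\]
Fix the length of $I$, and put $m_g=0$ if $I$ is not light.
If it is light then its used integers are among $z$ and the $r$ nearest used integers on each side of $z$.
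Which points these are does not depend on the translation.
Each of them has a uniformly distributed offset in the binary interval of length $|I|$ containing it.
Hence the expected value of $m_g$ is at most $(2r+1)\min\{1,\,2g/|I|\}$, and the expected number of pieces is $O(r)$.

Summing over the $O(\log^2 U)$ choices of $g$ and $|I|$, an update takes $\Ot(r)$ expected time.
Restarts at most double the number of updates.
This proves (c), and with it Theorem~\ref{thm:upper}.

\section{Lower Bounds} \label{sec:lower}

A \textit{formula} has binary AND and OR gates, with literals at its leaves.
We show that a feasibility test can evaluate a formula at many assignments as it passes through the data.

\begin{theorem} \label{thm:lower}
Let $\gamma>0$.
Suppose that, after polynomial preprocessing, problem (a) or (c) of Theorem~\ref{thm:upper} can be solved in $\Ot(n^{1/2-\gamma})$ amortized time per operation, or problem (b) in $\Ot(n^{2/3-\gamma})$.
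Then for some $\delta>0$ the satisfiability of formulas with $\nu$ variables and $s$ leaves can be decided in $2^{(1-\delta)\nu}s^{O(1)}$ time (expected time, if the assumed bound is).
This holds even if the weights are 1, $U=O(n)$, the values are sorted whenever a query is made, and all operations are known in advance.
For (a) and (c) it holds even if all queries use the same $b$.
\end{theorem}

The use of general formulas as a basis for such bounds follows Abboud et al.~\cite{AHVW}.
They show that a deterministic satisfiability algorithm this fast would imply that $\mathsf{E}^{\mathsf{NP}}$ does not have formulas of subexponential size.
The subexponential algorithms announced in 2026 for CNF formulas of bounded clause width are not known to give such an algorithm, even for CNF formulas of unbounded width~\cite{Kundu}.

We construct sets of integers and use the walks of Section~\ref{sec:line}.
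When a walk's position is not in the set it is rounded up to the next point that is.
These roundings will do the computation.

\subsection{Evaluating a Formula by Rounding Up}

Consider programs acting on an integer \textit{state}.
The instruction $\push(a,c)$ changes every state in \inter{a}{c-1} to $c$.
The instruction $\test(a)$ belongs to a leaf, and changes state $a$ to $a+1$ if the leaf is true.
Simulations of formulas by order-preserving programs are known~\cite{BLMS,Doron}; we need one in which the state never decreases.

For a formula $G$ with $m$ leaves we define a program $\Pi(G,a)$.
It changes only states in \inter{a}{a+m-1}, and takes $a$ to $a+m$ if $G$ is true and to $a+m-1$ otherwise.
For a leaf it is $\test(a)$.
If $G$ combines $G_1$, having $m_1$ leaves, with $G_2$, let $c=a+m_1$ and define
\begin{align*}
\Pi(G_1 \wedge G_2,a) &= \Pi(G_1,a);\ \Pi(G_2,c);\ \push(c-1,\,a+m-1),\\
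\Pi(G_1 \vee G_2,a) &= \Pi(G_1,a);\ \push(c,\,a+m);\ \push(c-1,\,c);\ \Pi(G_2,c).
\end{align*}
After $\Pi(G_1,a)$ the state is $c$ or $c-1$.
If $G_1$ determines $G$ then a push produces the required state and $\Pi(G_2,c)$ has no effect.
Otherwise $\Pi(G_2,c)$ starts in state $c$ and produces it.
There are fewer than $3m$ instructions.

Given $F$ with $s$ leaves, let $G = \mathit{carry} \vee (\mathit{gate} \wedge F)$, where $\mathit{carry}$ and $\mathit{gate}$ are new leaves, and let $m=s+2$.
Remove the first instruction of $\Pi(G,0)$, the test of $\mathit{carry}$.
The remaining program $\Pi$ starts in state $\mathit{carry} \in \{0,1\}$ and ends in state $m-1+G$, identifying true with 1.

\subsection{Modules}

Divide the variables of $F$ into groups $\alpha$ and $\beta$ of $\ell$ variables each, and a group $\zeta$ containing the rest.
Take the shortest initial sequence of primes $p$ for which $\sum \lfloor \lg p \rfloor \geq \ell$, and let $P$ be their product.
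There are $o(\ell)$ of them, each $O(\ell^2)$, so $P=2^{\ell+o(\ell)}$.
For an integer $u$, concatenate the low $\lfloor \lg p \rfloor$ bits of $u \bmod p$ over these primes, and let $\bits(u)$ be the first $\ell$ bits.
Each bit depends on $u$ modulo a single prime.
By the Chinese remainder theorem, $\bits$ takes every value on any $P$ consecutive integers.

Insert idle instructions into $\Pi$ so that the following holds.
If a test comes $t$ instructions after the test of $\mathit{gate}$, and its variable corresponds to a bit with prime $p$, then $t \equiv 0 \pmod p$ for a variable in $\alpha$ and $t \equiv 1 \pmod p$ for one in $\beta$.
The program now has $H=O(s\ell^2)$ instructions.
Set
\[
W=m+2, \qquad K=4(H+1)P .
\]
A \textit{cell} is $W$ consecutive integers, representing states $0 \ldots W-1$.
A \textit{layer} is $K$ consecutive cells, with \textit{offsets} $0 \ldots K-1$.
A \textit{module} is $H$ consecutive layers, one per instruction, and has its own assignment to $\zeta$.
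All of its integers are data points except the following.
A layer for $\push(a,c)$ lacks states \inter{a}{c-1} in every cell.
A layer for $\test(a)$ lacks state $a$ in its \textit{marked} cells, where:
\begin{itemize}
\item for $\mathit{gate}$, the marked offsets are those in $[K/2,\,K/2+P)$;
\item for a literal in $\alpha$ or $\beta$, offset $u$ is marked iff the literal is true when its group is assigned $\bits(u)$;
\item for a literal in $\zeta$, all cells are marked if it is true.
If it is false then none is marked, and every cell lacks the unused state $W-1$ instead.
\end{itemize}

Let $d=W(K-j)$ with $0 \leq j<P$, and consider a walk that enters a module from the left in state 0 or 1.
Adding $d$ preserves the state and advances $K-j \leq K$ cells.
State $m$ is never missing, so the state stays at most $m$ and rounding never leaves a cell.
Thus the walk lands in every layer, and the cells it lands in form an arithmetic progression.
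Repeating an instruction has no further effect.
The walk therefore executes $\Pi$, with a leaf being true iff the walk lands in a marked cell of its layer.
Call the resulting value of $G$ the module's \textit{output}.

If $\mathit{gate}$ is false the output is $\mathit{carry}$.
Otherwise the walk lands at some offset $u \in [K/2,\,K/2+P)$ of the gate layer.
For $0 \leq t \leq H$ we have $P \leq u-tj<K-P$, so $t$ layers later it lands exactly once, at offset $u-tj$.
By the congruences on $t$, literals in $\alpha$ are evaluated at $\bits(u)$ and literals in $\beta$ at $\bits(u-j)$.
The output is then
\begin{equation} \label{eq:output}
\mathit{carry} \,\vee\, F\bigl(\bits(u),\,\bits(u-j),\,\zeta\bigr).
\end{equation}

Place modules $0 \ldots Z-1$ in a row starting at 0, each followed by a gap of $m-1$ integers.
The row ends at $\Lambda=Z(HKW+m-1)$.
A walk leaves a module with residue $m-1$ or $m$ modulo $W$, relative to the module's first integer.
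So it does not land in the gap, and its state on entering the next module is the previous output.
Consequently, if the walk enters module 0 in state 0, its total rounding in the first $z$ modules is $z(m-1)$ plus the output of the last of them.

\subsection{The Sequence of Operations}

For $0 \leq j<P$ and $0 \leq x<K-j$, \textit{probe} $(j,x)$ uses
\[
d=W(K-j), \qquad b=1+\left\lceil \frac{ZHK-x}{K-j} \right\rceil, \qquad \tau=Wx+(b-1)d+Z(m-1).
\]
Note that $\tau \in [\Lambda,\Lambda+d)$ and $\tau \equiv \Lambda \pmod W$.
The probe inserts the points $Wx-d<0$ and $\tau$, makes a query with $b$, and deletes the two points.

The walk from $Wx-d$ enters module 0 in state 0.
By the formula for the total rounding, it leaves the last module after visiting $b$ points, at position $\tau$ if the last output is 0 and $\tau+1$ if it is 1.
Only in the first case does it visit another point.
Hence the last output is 1 iff $N(d) \leq b$, that is, iff the query returns at most $(d-1)/2$.
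In this case the probe \textit{succeeds}.

By~(\ref{eq:output}), a probe can succeed only if $F$ is satisfiable.
Conversely, suppose $F(\alpha^*,\beta^*,\zeta^*)$ is true and module $z$ has assignment $\zeta^*$.
Choose $u \in [K/2,\,K/2+P)$ with $\bits(u)=\alpha^*$, and then $j$ with $\bits(u-j)=\beta^*$.
If all earlier outputs are 0, the walk of probe $(j,x)$ lands in exactly those cells of module $z$ whose number within the module is congruent to $x-zHK$ modulo $K-j$.
Choose $x$ so that this class includes offset $u$ of the gate layer.
Then either an earlier module or module $z$ has output 1, and the probe succeeds.

A \textit{round} gives the modules $Z$ new assignments to $\zeta$ and performs all of the at most $PK$ probes.
With enough rounds to use every assignment, this decides whether $F$ is satisfiable.
Translate the points to make them positive, and take $n$ and $U$ to be $\Theta(ZHKW)$.
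Below, $O^*$ omits factors $2^{o(\ell)}s^{O(1)}$.

For (a) and (c), let $Z=2^\ell$, so that $n=O^*(2^{2\ell})$.
In (a) the point $i$ is the entry $(i,1)$ at index $i$.
The assignments are changed by $O(n)$ insertions and deletions.
To keep the queries' argument fixed, use $b_0=2ZH+1 \geq b$, and keep $b_0-b$ extra points at $\Lambda+2KW,\, \Lambda+3KW, \ldots$, each of which adds 1 to $N(d)$.
If the probes are made in lexicographic order then the total variation of $b$ in a round is $O(P+ZH)$, which bounds the extra updates.

For (b), let $Z=2^{2\ell}$, so that $n=O^*(2^{3\ell})$, and list the points in the array in increasing order.
A layer for a literal in $\zeta$ lacks $K$ integers spaced $W$ apart, whether the literal is true or false.
Thus the points between its first and last missing integers in one case are a translate of those in the other.
Reserve $W$ indices on each side of them for the rest of the layer, and an index at each end of the array for the probes.
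Then one shift and $O(W)$ other updates change the literal, and $O(ZsW)$ updates change all of the assignments.

In both cases $Z=2^{e\ell}$ with $e \in \{1,2\}$, and a round has $O^*(2^{2\ell})$ operations.
We may assume $\gamma<1/2$, and each operation takes $O^*(2^{(e-\gamma)\ell})$ amortized time.
Choose an integer $c$ such that preprocessing takes $O(n^{c/3})$ time, and pad the variables so that $\nu=(2+e+c)\ell$.
There are $2^{c\ell}$ rounds, and the total time is
\[
O^*\bigl(2^{c\ell}+2^{(c+2+e-\gamma)\ell}\bigr)=O^*\bigl(2^{\nu-\gamma\ell}\bigr).
\]
The operations do not depend on the answers, so they and their deletion times can be generated in advance within this bound.
Any $\delta<\gamma/(c+4)$ now proves Theorem~\ref{thm:lower}.

\section{Final Comments}

Unless formula satisfiability has an exponentially faster algorithm, the exponent for maintaining an exact unweighted $k$-center of integers on a line is $1/2$.
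It is also $1/2$ for $L_\infty$ step approximation of weighted integer data with announced deletions, and it is $2/3$ when shifts are allowed.
Under this assumption, moving a contiguous group of points is polynomially harder than moving a single point.

One case is not settled.
For arbitrary weighted data with unannounced deletions but no shifts, the theorems place the exponent between $1/2$ and $2/3$.
In Section~\ref{sec:line} all walks affected by a deletion continue along a single new walk.
For general data they can separate, since one entry may have been hiding many conflicts.

The data structures use randomization and up to $\Ot(n^{3/2})$ expected space, and their times depend on $\log U$.
It would be useful to know whether the same times can be attained deterministically, in less space, or for arbitrary real data.

\end{document}
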